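\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\title{On the Necessity of Q-Factors in\\ Sample-Based Value Iteration Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many parameters a stochastic approximation algorithm needs in order to learn the optimal value function of a Markov decision process (MDP) from a bounded number of sampled transitions per step. With $S$ states and $A$ actions, the value function has $S$ entries, whereas Q-learning maintains $SA$. We prove that $SA$ is the exact minimum for time-homogeneous algorithms that are stable and tolerate vanishing approximation errors. For every stable algorithm with fewer parameters, there are two MDPs with different optimal values whose mean dynamics share an equilibrium. This holds for every batch size and every parametrization, and it covers set-valued mean fields and finite replay buffers. The proof rests on a new coincidence theorem of Borsuk--Ulam type for vector fields that depend polynomially on a parameter. We also show that the unavoidable bias can be made very small: with only $S$ parameters, it can decay exponentially in the batch size.
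\end{abstract}

\section{Introduction}\label{sec_intro}
Value iteration solves a Markov decision process (MDP) by updating one number per state. Q-learning \cite{WD}, its best known model-free counterpart, updates one number per state-action pair. The usual explanation is that the Bellman equation for values has a maximum outside an expectation, while the equation for Q-factors has the expectation outside. Only the second form lends itself to stochastic approximation (SA), see \cite{BT,Borkar,Kri}.

This explains why one particular recursion fails. It does not show that the larger table is needed. An algorithm may combine many samples in a nonlinear way, keep auxiliary variables, replay old data, or encode what it knows in the weights of a neural network. \textit{In this paper, we show that these devices cannot save even one parameter, if the algorithm is to be stable and free of wrong equilibria.}

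\subsection{Sample-Based Value Iteration Algorithms}
Our starting point is the work of Ramaswamy and Bhatnagar \cite{RB} on the approximate value iteration (AVI) recursion
\[
J_{n+1}=J_n+a(n)\left[TJ_n-J_n+\epsilon_n+M_{n+1}\right].
\]
Here $T$ is the Bellman operator, $\epsilon_n$ is a possibly biased error and $M_{n+1}$ is martingale noise. They seek two guarantees: the recursion should be stable, and small errors should leave it close to the optimal value $J^*$. For a model-free implementation, Section~3.1 of \cite{RB} replaces $TJ(s)$ by $\max_a[r(s,a)+\gamma J(\psi(s,a))]$, where $\psi(s,a)$ is a sampled next state, and treats the difference as martingale noise.

That difference does not have mean zero. Take two states with rewards $r(1)=1$ and $r(2)=0$, and let each of $A\ge2$ actions lead to an independent uniformly random state. The optimal value and the fixed point of the expected sampled operator are, respectively,
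\begin{equation}\label{intro_bias}
r(s)+\frac{\gamma}{1-\gamma}\cdot\frac12\qquad\text{and}\qquad r(s)+\frac{\gamma}{1-\gamma}\left(1-2^{-A}\right).
\end{equation}
This is the familiar maximization bias \cite{vH}. The question is whether some other sample-based recursion has both guarantees without a table of size $SA$. We therefore consider every recursion of the form
\begin{equation}\label{scheme}
\theta_{n+1}=\theta_n+a(n)\left[F(\theta_n,\psi_{n+1})+\epsilon_n\right],\qquad \theta_n\in\R^k,
\end{equation}
where $\psi_{n+1}$ is a batch of at most $m$ transitions and the estimate of $J^*$ is some function $\Gamma(\theta_n)$.

Our main result is that \textit{the least dimension of a stable recursion \eqref{scheme} that learns $J^*$ under all vanishing errors is exactly $SA$, whatever the value of $m$} (Theorems~\ref{thm_shared} and~\ref{thm_main}). Thus Q-learning is optimal in this class. We also show that $S(A-1)$ parameters are needed to learn an optimal policy, or even the optimal value of a single state.

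The tolerance to errors is essential. A wrong equilibrium may be unstable, and Section~\ref{sec_note} gives a small recursion that avoids its equilibria by oscillating forever. Algorithms with growing batches are also outside the class \eqref{scheme}.

\subsection{Equilibria of Stochastic Approximation Algorithms}
Sampling imposes one basic restriction on \eqref{scheme}: its mean field is a polynomial in the transition probabilities. The dependence on $\theta$ can be arbitrarily complicated. We prove that \textit{the equilibria of a stable $k$-dimensional field of this kind cannot determine whether $k+1$ unknown numbers are all negative} (Theorem~\ref{thm_general}). The statement makes no reference to MDPs. For $k=1$ it is essentially the theorem of Minsky and Papert \cite{MP} that the intersection of two half-planes is not the positivity set of a polynomial.

\subsection{Value iteration with exponentially small bias}
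Since exactness is impossible with $S$ parameters, it is natural to ask how close one can get. Averaging $\mu$ samples per action before maximizing reduces the bias in \eqref{intro_bias} to order $\mu^{-1/2}$. In Section~\ref{sec_value} we give a recursion on values alone whose bias is $O\big((1-\gamma)^{-2}e^{-c\mu/\log A}\big)$, for an absolute constant $c>0$. Its mean field reproduces only the sign of the Bellman residual.

\section{Definitions and Notations}\label{sec_def}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_\infty$ for the max-norm, and $\TT$ for the unit circle in $\C$.
{\renewcommand\labelitemi{}
\begin{itemize}
\item \textbf{[MDP]} There are $S\ge2$ states and $A\ge2$ actions. The discount factor $\gamma\in(0,1)$ and the rewards $r(s,a)\in[0,1]$ are known. The kernel $P$ is unknown and belongs to the set $\mathcal P$ of kernels with positive entries. The optimal value $J^*_P$ is the fixed point of
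\[
TJ(s)=\max_a\Big[r(s,a)+\gamma\sum_{s'}P(s'|s,a)J(s')\Big].
\]
\item \textbf{[Reference problem]} Let $P^\circ(s'|s,a):=1/S$ and $r^\circ(s,a):=\mathbf 1\{s=1\}$. All lower bounds use the reward $r^\circ$ and kernels close to $P^\circ$.
\item \textbf{[Admissible map]} A set-valued map between Euclidean spaces is admissible if it is locally bounded, has a closed graph, and has nonempty convex values. An admissible map of at most linear growth is a \textit{Marchaud map}.
\item \textbf{[Equilibrium \& asymptotic stability]} A point $\theta$ is an equilibrium of $\dot\theta\in H(\theta)$ if $0\in H(\theta)$. A compact set is asymptotically stable if it is Lyapunov stable and all solutions starting near it converge to it. It is globally asymptotically stable if, in addition, all solutions converge to it.
\item \textbf{[Degree]} Let $U\subset\R^k$ be bounded and open, and let $g:\overline U\to\R^k$ be continuous with no zero on $\partial U$. Its Brouwer degree at $0$ is denoted by $\deg(g,U)$, see \cite{Dei}. The degree is unchanged by homotopies without zeros on $\partial U$, and by shrinking $U$ to an open set containing all the zeros. It vanishes if there are no zeros. If $g$ is smooth and its zeros are nondegenerate, their number has the parity of $\deg(g,U)$.
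\end{itemize}}

\section{Sample-based schemes}\label{sec_schemes}
At step $n$ of \eqref{scheme}, the algorithm calls a simulator at most $m$ times, where $m\ge1$. Each call names a pair $(s,a)$ and returns a fresh sample from $P(\cdot|s,a)$. The pair may be chosen at random, with probabilities that depend on $\theta_n$ and on the earlier calls of the same step. The record of these calls is $\psi_{n+1}$. The sampling rule, the update $F$ and the readout $\Gamma:\R^k\to\R^S$ may depend on $r$ and $\gamma$, but not on $P$ or $n$. The error $\epsilon_n$ is measurable with respect to the history $\mathcal F_n$ preceding $\psi_{n+1}$. The vector $\theta$ comprises everything that is updated, including any target network or momentum variable.

We call the scheme \textbf{regular} if $F$, $\Gamma$ and the sampling probabilities are continuous in $\theta$, and $\norm{F(\theta,\psi)}\le K(1+\norm\theta)$ for some $K$. Its mean field is $h_P(\theta):=\E_P F(\theta,\psi)$. The probability of any record is a function of $\theta$ times a product of at most $m$ entries of $P$. Hence \textbf{$h_P(\theta)$ is a polynomial in $P$ of degree at most $m$}.

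\subsection{Assumptions to analyze sample-based schemes}
We state the assumptions for a set-valued mean field $H_P$. For a regular scheme, $H_P=\{h_P\}$. Let $\Pi_m$ be the finite-dimensional space of polynomial maps $P\mapsto f(P)\in\R^k$ of degree at most $m$.
\begin{itemize}
\item[\textbf{(SB1)}] $H_P(\theta)=\{c(\theta,P)f(P)\mid f\in\mathcal G(\theta)\}$, where $c$ is continuous and positive, and $\mathcal G$ is an admissible map from $\R^k$ to subsets of $\Pi_m$. Further, $H_{P^\circ}$ is Marchaud.
\item[\textbf{(SB2)}] There are an open ball $\Omega\subset\R^k$ and a time $\tau>0$ such that every solution of $\dot\theta\in H_{P^\circ}(\theta)$ that starts in $\overline\Omega$ lies in $\Omega$ at all times $t\ge\tau$.
\item[\textbf{(SB3)}] $0<a(n)\le1$, $\sum_n a(n)=\infty$ and $\sum_n a(n)^2<\infty$.
\end{itemize}

Every regular scheme satisfies $(SB1)$ with $c\equiv1$. The assumption also covers two other situations.

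\textit{Discontinuous updates.} Suppose $F$ has linear growth, but $F$ or the sampling rule is discontinuous, as with greedy action choices. Let $\mathcal G(\theta)$ be the intersection over $\eta>0$ of the closed convex hulls of $\{h_{\cdot}(\theta')\mid\norm{\theta'-\theta}<\eta\}\subset\Pi_m$. Evaluation at $P$ is linear, so $H_P$ is the usual set-valued regularization of $h_P$.

\textit{Trajectories and replay buffers.} Suppose $\psi_n$ is a finite-state Markov chain with a single recurrent class. Let its transition matrix $W$ be continuous in $\theta$ and polynomial in $P$, of bounded degree. Its stationary law is proportional to the diagonal cofactors of $I-W$. These are polynomials in $P$ with a positive sum. So if $F$ is continuous with linear growth, the averaged field satisfies $(SB1)$ for some $m$, with $c$ the reciprocal of this sum. One example is a finite buffer holding the latest transitions of a trajectory, generated by a policy that is continuous in $\theta$ and gives every action positive probability.

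Assumption $(SB2)$ is what we mean by \textbf{stability}, and it is required for only one MDP. It holds for a large ball if there is a globally asymptotically stable compact set, as in assumptions (AV2) and (A3c) of \cite{RB}. It also holds for every small ball centered at an asymptotically stable equilibrium. In both cases, Lyapunov stability gives an open neighborhood of the set from which no solution leaves $\Omega$. Every solution starting in $\overline\Omega$ enters this neighborhood. These solutions form a compact set under locally uniform convergence, so the entrance times are bounded.

\section{A coincidence theorem for general stochastic approximations}\label{sec_general}
We first set MDPs aside and state the result on which the analysis rests. In it, $x$ plays the role of the unknown part of the sampling distribution.

\begin{theorem}\label{thm_general}
Let $k,m\ge1$, $N:=k+1$, $\delta>0$ and
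\begin{equation}\label{def_b}
b:=\delta\exp\left(-(m+1)^{18k}\right).
\end{equation}
Let $\Omega\subset\R^k$ be bounded and open. Let $h:\overline\Omega\times\R^N\to\R^k$ be a polynomial of degree at most $m$ in $x\in\R^N$, with coefficients continuous in $\theta\in\overline\Omega$. Suppose that $h$ has no zero on $\partial\Omega\times[-\delta,\delta]^N$, and that $\deg(h(\cdot,0),\Omega)$ is odd. Then there are $\theta^*\in\Omega$ and $x^-,x^+\in[-\delta,\delta]^N$ such that
\[
h(\theta^*,x^-)=h(\theta^*,x^+)=0,\qquad \max_i x_i^-\le-b,\qquad \max_i x_i^+\ge b.
\]
\end{theorem}

The field $h(\theta,x)=x-\theta$ shows that the statement is false for $N=k$.

\begin{remark}\label{rem_linear}
When $m=1$, each nonempty set $\{x\mid h(\theta,x)=0\}$ contains a line, because there are more unknowns than equations. This count says nothing once $m\ge2$. For instance, $\sum_ix_i=0$ and $\sum_{i<j}x_ix_j=0$ together force $x=0$, and neither equation needs more than one sample per unknown. The proof must therefore use how these sets fit together as $\theta$ varies.
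\end{remark}

We defer the proof of Theorem~\ref{thm_general} to Section~\ref{sec_proof}, and first derive its consequences.

\section{Analyzing schemes with fewer than $SA$ parameters}\label{sec_analysis}
We need two lemmas. The first describes the MDPs to be used. For $x\in\R^{S\times A}$ with $\norm x_\infty\le1/(2S)$, define $P_x\in\mathcal P$ and $\bar x\in\R^S$ by
\[
P_x(s'|s,a):=\frac1S+x_{s,a}\big(\mathbf 1\{s'=1\}-\mathbf 1\{s'=2\}\big),\qquad \bar x_s:=\max_a x_{s,a}.
\]

\begin{lemma}\label{lem_mdp}
For the reward $r^\circ$ and the kernel $P_x$, the optimal actions at $s$ are the maximizers of $x_{s,\cdot}$. Further,
\begin{equation}\label{value}
J^*_{P_x}(s)=\mathbf 1\{s=1\}+\gamma\bar J+\gamma\Delta\bar x_s,
\end{equation}
where
\[
\Delta:=\frac{1}{1-\gamma(\bar x_1-\bar x_2)}\ge\frac23,\qquad \bar J:=\frac{1+\gamma\Delta\sum_s\bar x_s}{S(1-\gamma)}.
\]
The number $\bar J$ is the average of the entries of $J^*_{P_x}$.
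\end{lemma}
\begin{proof}
The bound on $\Delta$ holds because $|\bar x_1-\bar x_2|\le1/2$. Let $J$ be the right side of \eqref{value}. Its average is $(1-\gamma)\bar J+\gamma\bar J=\bar J$, and $J(1)-J(2)=1+\gamma\Delta(\bar x_1-\bar x_2)=\Delta$. Therefore
\[
r^\circ(s,a)+\gamma\sum_{s'}P_x(s'|s,a)J(s')=\mathbf 1\{s=1\}+\gamma\bar J+\gamma\Delta x_{s,a}.
\]
Maximizing over $a$ gives $TJ=J$ and identifies the optimal actions.
\end{proof}

The second lemma turns stability into a statement about degree. Multiplying $\mathcal G(\theta)$ by $c(\theta,P^\circ)$ and dividing $c$ by the same factor, we may assume that $c(\cdot,P^\circ)\equiv1$. For $0<\eta\le1$, take a smooth locally finite partition of unity $\{\chi_v\}$ on $\R^k$, with $\chi_v$ supported within distance $\eta$ of the point $v$. Choose $f_v\in\mathcal G(v)$ and put
\[
g^\eta(\theta,P):=\sum_v\chi_v(\theta)f_v(P).
\]
Since $\mathcal G$ is admissible, these maps have the following closure property.
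\begin{itemize}
\item[\textbf{(C)}] If $\eta_n\to0$, $\theta_n\to\theta$ and $P_n\to P$, then $g^{\eta_n}(\theta_n,P_n)$ is bounded, and all its limit points lie in $\{f(P)\mid f\in\mathcal G(\theta)\}$.
\end{itemize}

\begin{lemma}\label{lem_degree}
Under $(SB1)$ and $(SB2)$, $\deg(g^\eta(\cdot,P^\circ),\Omega)=(-1)^k$ for all small $\eta$.
\end{lemma}
\begin{proof}
We use the translation operator method of \cite{Kra}. The fields $g^\eta(\cdot,P^\circ)$ are smooth, with linear growth uniformly in $\eta$. Let $\phi^\eta_t$ denote their flows.

For small $\eta$, we have $\phi^\eta_t(\overline\Omega)\subset\Omega$ for all $t\in[\tau,2\tau]$. Otherwise, along a sequence $\eta_n\to0$, some trajectories start in $\overline\Omega$ and are outside $\Omega$ at times $t_n\in[\tau,2\tau]$. A subsequence converges uniformly on $[0,2\tau]$, with weakly convergent derivatives. By (C) and the Convergence Theorem of \cite[Chapter 1, Section 4]{AC}, the limit solves $\dot\theta\in H_{P^\circ}(\theta)$. This contradicts $(SB2)$.

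Fix such an $\eta$. By composition, $\phi^\eta_t(\overline\Omega)\subset\Omega$ for all $t\ge\tau$. In particular, no point of $\partial\Omega$ is stationary or periodic. Hence the homotopy
\[
(t,\theta)\mapsto-\int_0^1g^\eta(\phi^\eta_{ut}(\theta),P^\circ)\,du,\qquad 0\le t\le\tau,
\]
which equals $(\theta-\phi^\eta_t(\theta))/t$ for $t>0$, has no zero on $\partial\Omega$. So $-g^\eta(\cdot,P^\circ)$ has the same degree as $\mathrm{id}-\phi^\eta_\tau$. That degree is $1$, as we see by deforming $\phi^\eta_\tau$ along straight lines to the center of $\Omega$.
\end{proof}

By $(SB2)$, $H_{P^\circ}$ has no equilibrium on $\partial\Omega$. The set of pairs $(\theta,P)$ with $0\in H_P(\theta)$ is closed. Hence there is $\delta\in(0,1/(2S)]$ such that
\begin{equation}\label{def_delta}
0\notin H_{P_x}(\theta)\qquad\text{for all }\theta\in\partial\Omega\text{ and }\norm x_\infty\le\delta.
\end{equation}
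\textbf{We fix any such $\delta$, and define $b$ by \eqref{def_b}.} If the same ball $\Omega$ works in $(SB2)$ for every kernel, we may take $\delta=1/(2S)$. In that case $b$ depends only on $S$, $k$ and $m$.

\begin{theorem}\label{thm_shared}
Let $r=r^\circ$, and suppose that $(SB1)$ and $(SB2)$ hold with $k<SA$. Then there are $P^-,P^+\in\mathcal P$ and $\theta^*\in\Omega$ such that
\[
0\in H_{P^-}(\theta^*)\cap H_{P^+}(\theta^*)\qquad\text{and}\qquad\norm{J^*_{P^+}-J^*_{P^-}}_\infty\ge\gamma b/3.
\]
If $k<S(A-1)$, the two MDPs can be chosen so that, in addition, they have no optimal policy in common and $J^*_{P^+}(s)>J^*_{P^-}(s)$ at every state $s$.
\end{theorem}
\begin{proof}
Select $N=k+1$ state-action pairs, avoiding action $1$ if $k<S(A-1)$. Identify $\R^N$ with the arrays $x$ that vanish at all other pairs.

The map $(\theta,x)\mapsto g^\eta(\theta,P_x)$ is a polynomial in $x$ of degree at most $m$. For small $\eta$, it has no zero on $\partial\Omega\times[-\delta,\delta]^N$, by \eqref{def_delta} and (C). Its degree at $x=0$ is odd, by Lemma~\ref{lem_degree}. Apply Theorem~\ref{thm_general} and pass to a convergent subsequence as $\eta\to0$. By (C), we obtain $\theta^*\in\overline\Omega$ and $x^\pm\in[-\delta,\delta]^N$ such that $\theta^*$ is an equilibrium for both kernels $P^\pm:=P_{x^\pm}$. By \eqref{def_delta}, $\theta^*\in\Omega$. All selected entries of $x^-$ are at most $-b$. Some selected entry of $x^+$, say at the state $s_0$, is at least $b$.

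The function
\[
J\mapsto J(s_0)-\frac\gamma S\sum_sJ(s)-\mathbf 1\{s_0=1\}
\]
is $2$-Lipschitz in the max-norm. By Lemma~\ref{lem_mdp}, its value at $J^*_{P_x}$ is $\gamma\Delta\bar x_{s_0}$. This is at most $0$ for $x^-$ and at least $2\gamma b/3$ for $x^+$. The first claim follows.

Now suppose that action $1$ was never selected. Then $\bar x^-=0$, while $\bar x^+\ge0$ and $\bar x^+_{s_0}>0$. So \eqref{value} gives the strict inequality at every state. Finally, the optimal actions at $s_0$ are all selected under $P^+$, and all unselected under $P^-$.
\end{proof}

The readout plays no part in Theorem~\ref{thm_shared}. Whatever answer is attached to $\theta^*$ is wrong for one of the two MDPs. We now translate this into a statement about the iterates. We say that a regular scheme \textbf{learns robustly} if $\Gamma(\theta_n)\to J^*_P$ a.s., for every $P\in\mathcal P$, every $\theta_0$, and every error sequence with $\epsilon_n\to0$ a.s. Such errors satisfy the condition $\limsup_n\norm{\epsilon_n}\le\epsilon$ of \cite{RB} for every $\epsilon>0$.

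\begin{theorem}\label{thm_main}
Let $r=r^\circ$, let $m\ge1$ be arbitrary, and assume $(SB3)$. The least dimension of a regular scheme that satisfies $(SB2)$ and learns robustly is $SA$.

More precisely, for every regular scheme satisfying $(SB2)$ with $k<SA$, there are $P\in\mathcal P$ and $\theta^*\in\Omega$ with $\norm{\Gamma(\theta^*)-J^*_P}_\infty\ge\gamma b/6$ such that:
\begin{itemize}
\item[(i)] For every $\theta_0$, there are errors with $\epsilon_n\to0$ a.s. under which $\theta_n\to\theta^*$ a.s.
\item[(ii)] If $\dot\theta=h_P(\theta)$ has a globally asymptotically stable equilibrium, then even with $\epsilon_n\equiv0$, we have $\theta_n\to\theta^*$ a.s. on the event that the iterates are bounded.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\theta^*$ from Theorem~\ref{thm_shared}. By the triangle inequality, one of the two kernels, which we call $P$, satisfies $\norm{\Gamma(\theta^*)-J^*_P}_\infty\ge\gamma b/6$.

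For (i), let $\epsilon_n:=\theta^*-\theta_n-h_P(\theta_n)$ and $M_{n+1}:=F(\theta_n,\psi_{n+1})-h_P(\theta_n)$. Then
\[
\theta_{n+1}-\theta^*=(1-a(n))(\theta_n-\theta^*)+a(n)M_{n+1}.
\]
Put $d_n:=\norm{\theta_n-\theta^*}^2$. By the linear growth of $F$, there is $K'$ such that
\begin{equation}\label{supermart}
\E[d_{n+1}\mid\mathcal F_n]\le d_n-2a(n)d_n+K'a(n)^2(1+d_n).
\end{equation}
By the Robbins--Siegmund theorem \cite{RS}, almost surely $d_n$ converges and $\sum_na(n)d_n<\infty$. Hence $d_n\to0$. Since $h_P$ is continuous and $h_P(\theta^*)=0$, we also get $\epsilon_n\to0$. As $\Gamma$ is continuous, the scheme does not learn robustly.

For (ii), a globally asymptotically stable equilibrium is the only equilibrium, so it equals $\theta^*$. Almost surely, the limit set of bounded iterates is a compact union of solutions defined on all of $\R$ \cite[Theorem 3.6 and Lemma 3.5]{BHS}. Since $\theta^*$ attracts compact sets uniformly, this limit set is $\{\theta^*\}$.

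It remains to see that dimension $SA$ suffices. Consider Q-learning with one uniformly chosen pair per step, and with $\Gamma(Q)(s)=\max_aQ(s,a)$. This scheme is regular, with $m=1$. Its mean field is $(T_QQ-Q)/(SA)$, where the Q-Bellman operator $T_Q$ is a max-norm contraction. The mean dynamics are therefore globally exponentially stable, which gives $(SB2)$. Proposition~4.5 of \cite{BT} states that SA for a max-norm contraction converges a.s. to its fixed point, under $(SB3)$, martingale noise with quadratically growing variance, and vanishing errors. Hence Q-learning learns robustly.
\end{proof}

\begin{remark}
The errors in (i) need not be large at any time. By \eqref{supermart}, the process $(1+d_n)\prod_{j\ge n}(1+K'a(j)^2)-1$ is a nonnegative supermartingale that dominates $d_n$. So if $\theta_0=\theta^*$, then $\sup_n\norm{\epsilon_n}\to0$ in probability as $\sum_na(n)^2\to0$.

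Nor need the wrong equilibrium be far from the intended one. If the scheme has an asymptotically stable equilibrium for $P^\circ$, then $\Omega$ may be an arbitrarily small ball around it.
\end{remark}

\subsection{A note on the role of the approximation errors}\label{sec_note}
Theorem~\ref{thm_main} is false if one asks only for error-free convergence from typical starting points. The reason is that a recursion can contain an oscillator, and use it as a clock to run ordinary value iteration.

\begin{proposition}\label{prop_clock}
Assume $(SB3)$. There is a regular scheme with $k=S+4$ and $m=1$ that satisfies $(SB2)$ and has the following property. If $\epsilon_n\equiv0$ and $\theta_0$ lies outside a fixed subspace of codimension two, then $\Gamma(\theta_n)\to J^*_P$ a.s. for every $P$.
\end{proposition}
\begin{proof}
Let $B:=1/(1-\gamma)$, let $[z]$ be the projection of $z$ onto $[0,B]$, and let $\omega(z):=\operatorname{sgn}(z)\min\{1,\sqrt{|z|}\}$. The vector $\theta$ consists of real registers $J(1),\dots,J(S),y,v$ and a clock $w\in\C$. The readout is $J$.

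The update for $w$ is $(\lambda(|w|)+\mathrm i)w$, where $\lambda(\rho):=(1-\rho)/(1+\rho)$. If $w_0\ne0$, then
\[
\log|w_{n+1}|=\log|w_n|+a(n)\lambda(|w_n|)+O(a(n)^2),
\]
and so $|w_n|\to1$.

We list the following instructions, for $s=1,\dots,S$ in turn. Each contributes the indicated term to the update of one register.
\begin{enumerate}
\item Clear $v$, with the term $-C\omega(v)$.
\item For $a=1,\dots,A$ in turn:
\begin{itemize}
\item clear $y$, with the term $-C\omega(y)$;
\item load $y$, with the term $r(s,a)+\gamma[J(s')]$, where $s'\sim P(\cdot|s,a)$;
\item raise $v$, with the term $C\omega(\max\{[y]-v,0\})$.
\end{itemize}
\item Store into $J(s)$, with the term $C\omega([v]-J(s))$.
\end{enumerate}
The term of the $j$th instruction is multiplied by $\beta_j(w)$. The functions $\beta_j$ are continuous, take values in some interval $[0,\bar\beta]$, vanish outside disjoint open sectors arranged in the order of the list, and have integral $1$ over $\TT$. Every register $z$ also receives the term $[z]-z$. We take $C:=B(1+\bar\beta)+2$. The update of each register $z$ is then $-z$ plus a bounded term. Hence the iterates are bounded and $(SB2)$ holds.

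As in the proof of Theorem~\ref{thm_main}(ii), every limit point lies on a bounded solution of the mean dynamics defined on all of $\R$, with $|w|=1$. On such a solution, $J(s),v\in[0,B]$ and $y\in[0,B(1+\bar\beta)]$, since the distance of each register to its interval decays exponentially in forward time. The equation $\dot z=-\omega(z)$ reaches $0$ within time $|z(0)|+2$ and stays there. So each clearing is exact, and each load sets $y=r(s,a)+\gamma\sum_{s'}P(s'|s,a)J(s')\in[0,B]$. Likewise, each raise replaces $v$ by $\max\{v,y\}$, and each store sets $J(s)=v$. One revolution of $w$ is thus one Gauss--Seidel sweep, which contracts $\norm{J-J^*_P}_\infty$ by the factor $\gamma$. Boundedness in backward time forces $J\equiv J_P^*$.
\end{proof}

This scheme never comes to rest, and its equilibria all lie in the repelling subspace $w=0$. By contrast, Theorem~\ref{thm_main}(ii) applies, with no errors at all, to any stable regular scheme whose mean dynamics have a globally asymptotically stable equilibrium for every kernel.

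\subsection{Relevance to literature}\label{sec_lit}
Well known negative results for approximate dynamic programming exhibit divergence, or the absence of a fixed point, for a specified algorithm \cite{Baird,dFVR}. Theorem~\ref{thm_shared} applies to all algorithms of a given dimension. It complements the sufficient conditions for SA with biased errors in \cite{RB,PSM}. Sample-optimal model-free methods such as those of \cite{JKSW,ZC} also keep state-action tables. They work in epochs with changing batch sizes, and our result is not a memory lower bound for algorithms of that kind.

The closest earlier lower bounds concern elicitation complexity, that is, the number of statistics that must be fitted in order to recover a property of a distribution. For one observation at a time, dimension counts like the one in Remark~\ref{rem_linear} were developed by Frongillo and Kash \cite{FK}. Related bounds are known for the mode \cite{DF} and for convex classification losses \cite{RA}. The case $m=1$ of our result should be credited to this line of work. Casalaina-Martin, Frongillo, Morgan and Waggoner \cite{CFMW} showed that several observations can reduce the dimension drastically for some properties, and studied the resulting level sets by real algebraic geometry. \textit{To our knowledge, Theorem~\ref{thm_main} is the first dimension lower bound for learning optimal values that holds for every batch size.}

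Several ingredients of our proofs are borrowed. Comparing a polynomial at sign-reflected points of very different magnitudes is in the spirit of \cite{MP}, see also \cite{She}. The test for a zero-free torus by a dominant monomial is standard in the theory of amoebas \cite{Pur}. The shifted grids come from Kolmogorov's superposition theorem \cite{Kol}. Lemma~\ref{lem_parity} follows the pattern of the geometric proof of the Borsuk--Ulam theorem \cite{Mat}. The polynomial in Section~\ref{sec_value} adapts the construction of Beigel, Reingold and Spielman \cite{BRS}, which builds on Newman \cite{New}.

\section{Proof of the coincidence theorem}\label{sec_proof}
Throughout this section, $N=k+1$. The idea is to let the parameter $x$ become complex. The $2^N$ real points $(\pm\rho_1,\dots,\pm\rho_N)$ lie on one torus in $\C^N$. If the field has no zero on this torus for $\theta$ on the boundary of a region, then the equilibria in that region, counted over all $2^N$ points, are even in number. If the theorem failed, we could find such a region containing only the equilibria of the all-negative point, whose count is odd.

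\subsection{A parity lemma}
\begin{lemma}\label{lem_parity}
Let $U\subset\R^k$ be bounded and open. Let $G:\overline U\times\TT^N\to\C^k$ be continuous, with no zero on $\partial U\times\TT^N$, and suppose that $G(\theta,\overline w)=\overline{G(\theta,w)}$. Then $G(\cdot,w)$ is real for $w\in\{-1,1\}^N$, and
\[
\sum_{w\in\{-1,1\}^N}\deg(G(\cdot,w),U)\quad\text{is even.}
\]
\end{lemma}
\begin{proof}
Small uniform perturbations that preserve the symmetry change neither the hypotheses nor the degrees. We may therefore assume that $G$ is smooth on $\R^k\times\TT^N$: take a smooth approximation $G_1$, and use $\frac12\big(G_1(\theta,w)+\overline{G_1(\theta,\overline w)}\big)$. For small $c\in\R^k$ and $V\in\R^{k\times N}$, consider the symmetric map
\[
G_{c,V}(\theta,w):=G(\theta,w)+c+\mathrm i\,V\operatorname{Im}w.
\]
We claim that $0$ is a regular value of $G_{c,V}$ on $U\times\TT^N$ for almost every such $(c,V)$.

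Where $\operatorname{Im}w\neq0$, the derivative with respect to $(c,V)$ is onto $\C^k$. On this part the claim follows from the parametric form of Sard's theorem.

Now fix $w^0\in\{-1,1\}^N$. For almost every $c$, the real map $G(\cdot,w^0)+c$ has only nondegenerate zeros in $\overline U$. They are finite in number and do not depend on $V$. Use the local coordinates $w_j=w^0_je^{\mathrm i\varphi_j}$. By symmetry, $\operatorname{Re}G_{c,V}$ is even in $\varphi$ and $\operatorname{Im}G_{c,V}$ is odd in $\varphi$. At $\varphi=0$, the Jacobian with respect to $(\theta,\varphi)$ is thus block diagonal, with blocks
\[
\partial_\theta\operatorname{Re}G\qquad\text{and}\qquad\partial_\varphi\operatorname{Im}G+V\operatorname{diag}(w^0).
\]
At each of the zeros, the first block is invertible, and the second has rank $k$ for almost every $V$. This proves the claim.

For such $(c,V)$, the zero set of $G_{c,V}$ in $\overline U\times\TT^N$ is a compact manifold without boundary, of dimension $k+N-2k=1$. It is therefore a finite union of circles. The involution $(\theta,w)\mapsto(\theta,\overline w)$ acts on it, and the fixed points are the finitely many zeros with $w\in\{-1,1\}^N$. A circle that contains a fixed point is mapped to itself. An involution of a circle, other than the identity, has either zero or two fixed points. Hence the number of fixed points is even, and this number has the parity of the sum of the degrees.
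\end{proof}

\subsection{Constructing zero-free tori}
In this subsection we assume that
\begin{equation}\label{special}
h_j(\theta,z)=\eta z_j^{m+1}+\tilde h_j(\theta,z),\qquad 1\le j\le k,
\end{equation}
where $\eta>0$, and each $\tilde h_j$ is a polynomial in $z$ of degree at most $m$ with real coefficients continuous on $\overline\Omega$. We allow $z\in\C^N$. Put
\[
D:=2(m+1)^k,\qquad\nu:=(D+1)^2,\qquad I:=[\log b,\log\delta].
\]

\begin{lemma}\label{lem_elim}
For every $\theta\in\overline\Omega$ and $1\le i<j\le N$, there is a nonzero polynomial $q_{\theta,i,j}(z_i,z_j)$ of degree at most $D$ that vanishes on $Z_\theta:=\{z\in\C^N\mid h(\theta,z)=0\}$.
\end{lemma}
\begin{proof}
On $Z_\theta$, equation \eqref{special} lets us replace $z_l^{m+1}$, for any $l\le k$, by a polynomial of lower degree. So the restrictions to $Z_\theta$ of polynomials of degree at most $D$ are spanned by monomials with exponents at most $m$ in $z_1,\dots,z_k$ and at most $D$ in $z_N$. There are $(D+1)(m+1)^k$ such monomials. The polynomials in $(z_i,z_j)$ of degree at most $D$ form a space of the larger dimension
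\[
\tfrac12(D+1)(D+2)=(D+1)\big((m+1)^k+1\big).
\]
Hence restriction to $Z_\theta$ has a nontrivial kernel on this space.
\end{proof}

Let $q=\sum c_{\alpha\beta}u^\alpha v^\beta$ be a nonzero polynomial of degree at most $D$. It has at most $\nu$ terms. We call $(t,t')\in I^2$ \textbf{good for $q$} if, for every two distinct nonzero terms,
\begin{equation}\label{good}
\Big|(\alpha-\alpha')t+(\beta-\beta')t'+\log\frac{|c_{\alpha\beta}|}{|c_{\alpha'\beta'}|}\Big|\ge\log\nu.
\end{equation}
Suppose this holds, and that $|u|=e^t$ and $|v|=e^{t'}$. Then the largest term has modulus at least $\nu$ times that of each other term, and so $q(u,v)\ne0$.

\begin{lemma}\label{lem_tori}
Let $E\subset O\subset\Omega$, with $E$ compact and $O$ open. There are an open set $U$ with $E\subset U$ and $\overline U\subset O$, and a continuous map $\rho:\R^k\to[b,\delta]^N$, such that
\[
h(\theta,z)\ne0\qquad\text{whenever }\theta\in\partial U\text{ and }|z_i|=\rho_i(\theta)\text{ for all }i.
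\]
\end{lemma}
\begin{proof}
\textit{Step 1: choice of a mesh.} For $\theta\in\overline\Omega$, let $K_\theta$ be the set of $z\in\C^N$ such that all $|z_i|$ lie in $[b,\delta]$ and, for at least one pair $i<j$, the point $(\log|z_i|,\log|z_j|)$ is good for $q_{\theta,i,j}$. This set is compact, and it is disjoint from $Z_\theta$ by Lemma~\ref{lem_elim}. Hence $\theta$ has a relatively open neighborhood $V_\theta\subset\overline\Omega$ such that
\begin{equation}\label{nonzero}
h\text{ has no zero on }V_\theta\times K_\theta.
\end{equation}
Choose $\sigma>0$ such that $\sigma\sqrt k$ is smaller than a Lebesgue number of the cover $\{V_\theta\}$, and smaller than the distance from $E$ to $\R^k\setminus O$.

\textit{Step 2: shifted grids.} For $i=0,\dots,N$, let $L_i:=\sigma(\mathbb Z+i/(N+1))$. The \textit{wall} $W_i$ is the set of $\theta\in\R^k$ with some coordinate at distance less than $\sigma/(3(N+1))$ from $L_i$. Each coordinate can place $\theta$ in at most one wall, so every point lies in at most $k$ walls. The complement of $W_i$ is a disjoint union of closed cubes of side less than $\sigma$, which we call \textit{$i$-cells}. An $i$-cell meets at most $2^k$ of the $j$-cells.

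Consider the closed cubes of the grid $\sigma\mathbb Z^k$ that meet $E$, and let $U$ be the interior of their union. Then $E\subset U$, $\overline U\subset O$ and $\partial U\subset W_0$. A point of $\partial U$ thus lies in at most $k-1$ of the $k+1$ walls $W_1,\dots,W_N$. In other words, \textbf{every point of $\partial U$ lies in an $i$-cell and a $j$-cell, for some $1\le i<j\le N$}.

\textit{Step 3: one radius for each cell.} We only consider the finitely many cells, with index in $\{1,\dots,N\}$, that meet $\overline U$. Call an $i$-cell $C$ and a $j$-cell $C'$, with $i<j$, \textit{linked} if $C\cap C'\cap\overline U\ne\emptyset$. For each linked pair, choose $\theta(C,C')$ such that $C\cap C'\cap\overline U\subset V_{\theta(C,C')}$. We claim that there are numbers $t_C\in I$ such that
\begin{equation}\label{linked}
(t_C,t_{C'})\text{ is good for }q_{\theta(C,C'),i,j}\quad\text{for every linked pair.}
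\end{equation}

Each cell belongs to at most $k2^k$ linked pairs, and each pair imposes at most $\nu^2/2$ constraints \eqref{good}. In each constraint, the coefficients of the two variables are integers, not both zero. We choose the numbers $t_C$ one at a time. A constraint is enforced when the last of its variables with a nonzero coefficient is chosen. At that moment it excludes an interval of length at most $2\log\nu$. The total length excluded for any one variable is therefore at most
\[
k2^k\nu^2\log\nu<4^k\nu^3\le4^k\cdot3^6(m+1)^{6k}\le(m+1)^{18k}.
\]
The right side is the length of $I$, so a choice is always available. This proves the claim.

\textit{Step 4: interpolation.} The $i$-cells under consideration are disjoint compact sets. By Tietze's theorem, there is a continuous $\rho_i:\R^k\to[b,\delta]$ that equals $e^{t_C}$ on each such cell $C$. Let $\theta\in\partial U$ and $|z_i|=\rho_i(\theta)$ for all $i$. By Step 2, $\theta$ lies in both cells of some linked pair $C,C'$. Then $\theta\in V_{\theta(C,C')}$, and $z\in K_{\theta(C,C')}$ by \eqref{linked}. Now \eqref{nonzero} gives $h(\theta,z)\ne0$.
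\end{proof}

Only the mesh $\sigma$ depends on how rapidly $h$ varies with $\theta$. The count in Step 3 does not involve $\sigma$. This is why $b$ is independent of the parametrization.

\subsection{Completing the proof}
\begin{proof}[Proof of Theorem~\ref{thm_general}]
Add $\eta x_j^{m+1}$ to the $j$th component of $h$, for $1\le j\le k$. For small $\eta>0$, the new map still has no zero on $\partial\Omega\times[-\delta,\delta]^N$, and it is unchanged at $x=0$. If the conclusion holds for all these maps, then it holds for $h$, by compactness as $\eta\to0$. So we may assume that $h$ has the form \eqref{special}.

Let $X^-:=[-\delta,-b]^N$ and $X^+:=\{x\in[-\delta,\delta]^N\mid\max_ix_i\ge b\}$. Define
\[
E^\pm:=\{\theta\in\overline\Omega\mid h(\theta,x)=0\text{ for some }x\in X^\pm\}.
\]
These are compact subsets of $\Omega$, and we must show that they intersect. Suppose they do not. Apply Lemma~\ref{lem_tori} with $E=E^-$ and $O=\Omega\setminus E^+$, and set
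\[
G(\theta,w):=h\big(\theta,(\rho_1(\theta)w_1,\dots,\rho_N(\theta)w_N)\big),\qquad\theta\in\overline\Omega,\ w\in\TT^N.
\]
Since $h$ has real coefficients, $G$ satisfies the hypotheses of Lemma~\ref{lem_parity} on $\overline U$. We compute its degrees at the points $w\in\{-1,1\}^N$.

\textit{\textbf{Case 1. Some $w_i$ equals $1$.}} The second argument of $h$ then lies in $X^+$. As $\overline U$ does not meet $E^+$, the map $G(\cdot,w)$ has no zero in $\overline U$. Its degree is $0$.

\textit{\textbf{Case 2. $w=(-1,\dots,-1)$.}} The second argument of $h$ then lies in $X^-$. So all zeros of $G(\cdot,w)$ in $\overline\Omega$ belong to $E^-\subset U$, and $\deg(G(\cdot,w),U)=\deg(G(\cdot,w),\Omega)$. The homotopy $h(\theta,-t\rho(\theta))$, $0\le t\le1$, has no zero on $\partial\Omega$. Hence this degree equals $\deg(h(\cdot,0),\Omega)$, which is odd.

The sum of the $2^N$ degrees is therefore odd. This contradicts Lemma~\ref{lem_parity}.
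\end{proof}

\section{Approximate value iteration without Q-factors}\label{sec_value}
The bias guaranteed by Theorem~\ref{thm_main} is exponentially small in a power of $m$. In this section we show that no polynomial lower bound is possible, even when the iterate is just a value vector, as in \cite{RB}.

Fix an integer $\ell$ such that $\beta:=2^{-\ell}\le(1-\gamma)/8$, and let $t:=\lceil\log_9(2A)\rceil$. Define
\[
\varphi(u):=9^t\prod_{j=0}^{\ell}(1+2^ju)^{2t},\qquad R(u):=\frac{\varphi(u)}{1+\varphi(-u)},
\]
\[
p(u_1,\dots,u_A):=2\Big(\sum_aR(u_a)-1\Big)\prod_a\big(1+\varphi(-u_a)\big).
\]
Then $p$ is a polynomial of degree at most $\mu:=2t(\ell+1)$ in each variable.

\begin{lemma}\label{lem_sign}
Let $u\in[-1,1]^A$. If $\max_au_a\ge\beta$, then $p(u)\ge1$. If $\max_au_a\le-\beta$, then $p(u)\le-1$.
\end{lemma}
\begin{proof}
Let $\beta\le v\le1$. Every ratio $|1-2^jv|/(1+2^jv)$ is at most $1$. For some $j\le\ell$ we have $1\le2^jv\le2$, and that ratio is at most $1/3$. Hence $\varphi(-v)\le9^{-t}\varphi(v)$. Also $1\le9^{-t}\varphi(v)$. It follows that
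\[
R(v)\ge9^t/2\ge2\qquad\text{and}\qquad R(-v)\le9^{-t}\le1/(2A).
\]
Both claims follow, since $R\ge0$ everywhere and the product in the definition of $p$ is at least $1$.
\end{proof}

At each step, draw $\mu$ independent next states $\psi_1(s,a),\dots,\psi_\mu(s,a)$ for every pair $(s,a)$, and form
\[
\hat u_j(s,a):=\frac{r(s,a)+\gamma J(\psi_j(s,a))-J(s)}{1+2\norm J_\infty}\in[-1,1].
\]
Let $F_s(J,\psi)$ be obtained from $p$ by replacing each monomial $\prod_au_a^{n_a}$ with $\prod_a\prod_{j\le n_a}\hat u_j(s,a)$. The algorithm is
\begin{equation}\label{value_algo}
J_{n+1}=J_n+a(n)\left[F(J_n,\psi_{n+1})+\epsilon_n\right].
\end{equation}
The map $F$ is bounded and globally Lipschitz in $J$. By independence, the $s$th component of the mean field is $h_s(J)=p(u_{s,1},\dots,u_{s,A})$, where $u_{s,a}:=\E\hat u_1(s,a)$. Note that
\begin{equation}\label{residual}
\max_au_{s,a}=\frac{TJ(s)-J(s)}{1+2\norm J_\infty}.
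\end{equation}

\begin{theorem}\label{thm_value}
The scheme \eqref{value_algo} is regular and satisfies $(SB2)$. It has dimension $S$ and uses $2\lceil\log_9(2A)\rceil(\ell+1)$ samples per pair at each step. Under $(SB3)$, for every $P$, every $J_0$ and all errors with $\limsup_n\norm{\epsilon_n}_\infty\le1/2$ a.s.,
\[
\limsup_{n\to\infty}\norm{J_n-J^*_P}_\infty\le e_*:=\frac{12\cdot2^{-\ell}}{(1-\gamma)^2}\qquad a.s.
\]
\end{theorem}
\begin{proof}
Let $e:=\norm{J-J_P^*}_\infty\ge e_*$. Since $\norm{J^*_P}_\infty\le1/(1-\gamma)$, we have
\[
\beta(1+2\norm J_\infty)\le\frac{3\beta}{1-\gamma}+2\beta e\le\frac{(1-\gamma)e}2.
\]
If $J(s)-J_P^*(s)\ge(1+\gamma)e/2$, then $TJ(s)-J(s)\le-(1-\gamma)e/2$, because $T$ is a $\gamma$-contraction. By \eqref{residual} and Lemma~\ref{lem_sign}, $h_s(J)\le-1$. In the same way, $h_s(J)\ge1$ if $J(s)-J_P^*(s)\le-(1+\gamma)e/2$. Along the mean dynamics, $e$ thus decreases at rate at least $1$ while it exceeds $e_*$. This gives $(SB2)$, with one ball that works for every kernel.

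The noise $M_{n+1}:=F(J_n,\psi_{n+1})-h(J_n)$ is bounded, so $\sum_na(n)M_{n+1}$ converges a.s. Put $Y_n:=J_n+\sum_{j\ge n}a(j)M_{j+1}$. Then $Y_n-J_n\to0$, and
\[
Y_{n+1}=Y_n+a(n)\left[h(Y_n)+\zeta_n\right],\qquad\zeta_n:=\epsilon_n+h(J_n)-h(Y_n).
\]
For large $n$, we have $\norm{\zeta_n}_\infty\le3/4$ and $\norm{Y_{n+1}-Y_n}_\infty\le Ca(n)$, for a constant $C$.

Let $e_n:=\norm{Y_n-J^*_P}_\infty$, and suppose that $n$ is large and $e_n\ge e_*$. Each coordinate at distance at least $(1+\gamma)e_n/2$ from its target moves towards it by at least $a(n)/4$, without overshooting. Every other coordinate stays within $(1+\gamma)e_n/2+Ca(n)\le e_n-a(n)/4$ of its target. Hence $e_{n+1}\le e_n-a(n)/4$. If instead $e_n<e_*$, then $e_{n+1}\le e_*+Ca(n)$. Since $\sum_na(n)=\infty$ and $a(n)\to0$, we conclude that $\limsup_ne_n\le e_*$.
\end{proof}

\begin{remark}
Theorem~\ref{thm_value} concerns only the limit. The coefficients of $p$ are very large, and so is the variance of the updates. We make no claim that \eqref{value_algo} is efficient in finite time.
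\end{remark}

\section{Conclusions}
We determined the least dimension of a stable, time-homogeneous, sample-based recursion that learns optimal values in the presence of vanishing errors. It is $SA$ for every batch size, and Q-learning attains it. With fewer parameters, two MDPs with different values must share an equilibrium. This remains true for set-valued mean fields and for finite-state Markov noise. A recursion on values alone can nevertheless have a bias that is exponentially small in the batch size.

Three questions remain. For fixed $S$, $A$, $\gamma$ and $S\le k<SA$, and for schemes with one absorbing ball for all kernels, our bounds place the least possible bias between $\exp(-m^{O(1)})$ and $\exp(-cm)$. The correct power of $m$ is open. It would also be useful to know how much variance must be paid for a given reduction in bias. Finally, our proof needs a bound on the degree in $P$, so it does not cover rollouts of unbounded length.

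\end{document}
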